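# The phase transition of maximum pseudo-likelihood for interacting spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum pseudo-likelihood estimation of the full interaction matrix of an Ising model when the number of samples $n$ is proportional to the number of spins $d$. The data come from the Sherrington–Kirkpatrick model at inverse temperature $\beta<1/4$. We prove that the estimator begins to exist at a sharp threshold $n/d=\alpha_c(\beta)$, given by one explicit scalar equation. Above the threshold, we determine the limits of the optimal pseudo-likelihood, of the distribution of the fitted margins, and of the multiplicative bias. The estimator is a logistic regression whose labels and covariates are the same dependent spins, so results for independent designs do not apply. The proof combines a central limit theorem for functions of Ising samples with a bound on a matrix chaos over sparse matrices.

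## 1 Introduction

Learning an Ising model, or fully visible Boltzmann machine, is a basic task in unsupervised learning. The likelihood is intractable, and Besag's pseudo-likelihood [Bes75] is the usual substitute. This paper studies it when the sample size and the dimension are comparable.

Let $\mathcal S$ be the space of symmetric $d\times d$ matrices with zero diagonal. For $J\in\mathcal S$, let $\mu_J(x)=e^{x^\top Jx/2}/\mathcal Z(J)$ on $\{\pm1\}^d$. We observe $X=(x_1,\dots,x_n)\in\{\pm1\}^{d\times n}$ from the Sherrington–Kirkpatrick (SK) model
$$
J^\star_{ij}=\beta G_{ij}/\sqrt d,\quad (G_{ij})_{i<j}\ \text{i.i.d. }N(0,1),\qquad x_1,\dots,x_n\mid G\ \text{ i.i.d. }\mu_{J^\star}.\tag{1}
$$
The maximum pseudo-likelihood estimator (MPLE) $\widehat J$ minimizes
$$
\mathcal L(J)=\sum_{i\le d}\sum_{k\le n}\ell\big(X_{ik}(JX)_{ik}\big),\qquad \ell(u)=\log(1+e^{-2u}),\tag{2}
$$
over $\mathcal S$. With too few samples, some $J$ makes all $nd$ margins $X_{ik}(JX)_{ik}$ positive, and there is no minimizer.

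> *How many samples per spin does the MPLE need in order to exist, and what does it estimate once it exists?*

Earlier work treats two simpler versions of this question.

The first drops the symmetry of $J$, so that (2) splits into $d$ logistic regressions. For one logistic regression with Gaussian covariates, the existence threshold and the bias are known [Cov65, CS20, SC19]. For Ising data there are statistical physics predictions for such nodewise estimators [BO17]. Symmetry couples the regressions, which then have about $d^2/2$ parameters but only $O(d)$ independent samples.

The second keeps the symmetry and takes independent spins, $\beta=0$. Positive margins then say that random patterns are stored in a Hopfield network. Gardner, Gutfreund and Yekutieli [GGY89] studied this for strongly diluted networks. For full connectivity, Hillar, Sohl-Dickstein and Koepsell [HSK12] place the threshold in $[1,2]$, report experiments pointing to $[1.5,1.7]$, and pose its value as an open problem.

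We treat the symmetric estimator with interacting spins, for every $\beta\in[0,1/4)$.

- (**Sharp threshold**) The MPLE exists with high probability when $n/d\to\alpha>\alpha_c(\beta)$, and fails to exist when $\alpha<\alpha_c(\beta)$.
- (**Exact asymptotics**) Above the threshold, a convex program over functions of one Gaussian variable gives the fitted margins, the optimal value and the bias.
- (**Gaussian limits for Ising data**) Smooth functions of the sample with small Hessians are asymptotically Gaussian. This lets us analyze a message-passing iteration without independent entries.

| Work | Estimator | Data | Existence threshold |
|---|---|---|---|
| [CS20] | one logistic regression | Gaussian covariates | sharp |
| [HSK12] | symmetric | independent spins | between 1 and 2 |
| Theorem 1 | symmetric | SK model, $\beta<1/4$ | sharp |

### Additional related work

Existence or consistency of the MPLE with one or two parameters is studied in [Cha07, CSW24], and error bounds for the whole matrix are given in [DKY25]. Describing a fit by the projection onto a data-dependent subspace, and alternating this projection with an entrywise map, is used for clustering in [DDW21]. Our iteration is a form of orthogonal approximate message passing [MP17], used as a proof device as in [DM16]. Its universality theory [DLS23] assumes independent random signs, which model (1) lacks. We use second-order Poincaré inequalities [Cha09] and the planted SK model, as in [EMS22].

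### Outline

Section 2 states the results. Section 3 constructs approximate solutions, and Section 4 turns them into exact ones. Section 5 discusses limitations. The appendices contain the remaining proofs.

### Notation

Limits are taken as $d\to\infty$ with $n/d\to\alpha$. Probabilities include the randomness of $G$, and "w.h.p." means with probability tending to one. Constants $c,C$ may depend on fixed parameters but not on $d$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The $i$-th row of $A$ is $A_i$, and $A_{I,:}$, $A_{:,S}$ are submatrices. The symbol $\circ$ is the entrywise product. Scalar functions and inequalities act entrywise unless stated otherwise. Finally, $Z\sim N(0,1)$ has density $\phi$ and distribution function $\Phi$.

## 2 Pseudo-likelihood in high dimensions: a sharp threshold

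### 2.1 From pseudo-likelihood to a projection

The loss depends on $J$ only through the subspace $\{JX:J\in\mathcal S\}$ of $\mathbb R^{d\times n}$. For $\alpha>1$, two numbers describe this subspace:
$$
\kappa=\frac1{2\alpha},\qquad \rho=\frac{\beta^2+2\kappa}{1+\beta^2}.\tag{3}
$$
The first is its limiting relative dimension. The second is the limiting fraction of $\|X\|_F^2$ retained by projecting $X$ onto it (see Lemma A.3). We have $0<\kappa<\rho<1$, whereas a uniformly random subspace would have $\rho=\kappa$.

### 2.2 The threshold

Define
$$
D(b)=\frac{\phi(b)}{\Phi(b)}+\beta^2\frac{\phi(b)}{\Phi(-b)}-(1+\beta^2)b .
$$
Both $\phi(b)/\Phi(b)-b$ and $\phi(b)/\Phi(-b)-b$ are strictly decreasing. Since $D(0)>0$ and $D(\infty)=-\infty$, there is a unique root $b_\beta>0$. Put
$$
\alpha_c(\beta)=\frac1{2\Phi(-b_\beta)}.
$$

**Theorem 1 (Existence).** *Consider model (1) with $0\le\beta<1/4$.*

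1. *If $\alpha<\alpha_c(\beta)$, then w.h.p. some $J\in\mathcal S$ satisfies $X\circ JX>0$, and the MPLE does not exist.*
2. *If $\alpha>\alpha_c(\beta)$, then w.h.p. the MPLE exists and is unique.*

The threshold increases from about $1.632$ at $\beta=0$ to about $1.682$ as $\beta\uparrow1/4$. When $X$ has rank $d$, the MPLE exists exactly when no nonzero $J\in\mathcal S$ satisfies $X\circ JX\ge0$. Hence the same threshold holds for the exponential loss of minimum probability flow [HSK12].

### 2.3 The estimator above the threshold

Write each $f\in L^2(N(0,1))$ as $f(z)=m+sz+\psi(z)$, where $m=\mathbb Ef(Z)$ and $s=\mathbb EZf(Z)$. Define the closed convex cone
$$
\mathcal C=\big\{f:\ s\ge0,\ \ (\rho^{-1}-1)m^2+(\kappa^{-1}-1)\mathbb E\psi^2\le s^2\big\}.\tag{4}
$$

**Theorem 2 (Exact asymptotics).** *Let $0\le\beta<1/4$ and $\alpha>\alpha_c(\beta)$. Then $\mathbb E\ell(f(Z))$ has a unique minimizer $f_\star$ over $\mathcal C$, and the following limits hold in probability.*

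1. *The empirical distribution of the entries of $X\circ\widehat JX$ converges in $W_1$ to the law of $f_\star(Z)$. In particular, $\mathcal L(\widehat J)/(nd)\to\mathbb E\ell(f_\star(Z))$.*
2. *If $\beta>0$, then*
$$
\frac{\langle\widehat J,J^\star\rangle}{\|J^\star\|_F^2}\to\frac{\alpha\,\mathbb Ef_\star(Z)}{1+\alpha\beta^2}.
$$

## 3 Approximate solutions: a Gaussian limit

Call $f=m+sz+\psi$ *admissible* if $f\in C^2$, both $f'$ and $f''$ are bounded, $s>0$, and
$$
(\rho^{-1}-1)m^2+(\kappa^{-1}-1)\mathbb E\psi^2=s^2,\qquad (1-\kappa)\,\mathbb Ef'^2<s^2.\tag{5}
$$
Its dual profile is $f^\sharp(z)=(\rho^{-1}-1)m+(\kappa^{-1}-1)\psi(z)-sz$.

**Proposition 3 (Realizing a profile).** *Let $\alpha>1$, let $f$ be admissible and let $\varepsilon>0$. There are random matrices $J\in\mathcal S$ and $\Gamma\in\mathbb R^{d\times n}$ such that w.h.p.:*

1. *$\max_i|\Gamma_i|\le2\sqrt n$ and $\max_i|(X\circ JX-f(\Gamma))_i|\le\varepsilon\sqrt d$;*
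2. *$|\langle f^\sharp(\Gamma),X\circ\Delta X\rangle|\le\varepsilon d\sum_i|\Delta_i|$ for every $\Delta\in\mathcal S$.*

*Moreover, in probability, the empirical distribution of $\Gamma$ converges to $N(0,1)$ in $W_1$, and $\langle J,J^\star\rangle/d\to m\beta^2/[\rho(1+\beta^2)]$.*

The proof is in Appendix C. It alternates the projection of Section 2.1 with an entrywise map. To analyze one entry of an iterate, we condition on the sample containing it. Up to a linear feedback term, the entry is then a nearly affine function of the couplings and of the other samples, so it is asymptotically Gaussian. Self-adjointness of the projection shows that the nonlinear part of the feedback vanishes.

The next lemma, proved in Appendix D, supplies the profiles.

**Lemma 4 (Profiles).**

1. *If $1<\alpha<\alpha_c(\beta)$, there is an admissible $f\ge1$.*
2. *If $\alpha>\alpha_c(\beta)$, then $f_\star$ exists, is unique and is admissible. It satisfies $-\ell'(f_\star)=\lambda f_\star^\sharp$ for some $\lambda>0$.*

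## 4 From approximate to exact solutions

We need two further results, proved in Appendices A and E. Put $\omega(\eta)=C\sqrt{\eta\log(1/\eta)}$ for a large constant $C$.

**Lemma 5 (The data matrix).** *Let $\alpha>1$.*

1. *There is $\delta_0>0$ such that, with probability $1-O(e^{-cd})$, we have $\|X\|\le C\sqrt d$ and $|X_{:,S}^\top w|\ge c\sqrt d\,|w|$ for all $w$ and all $S$ with $|S|\ge n-\delta_0d$.*
2. *Fix a small $\eta>0$. W.h.p., every submatrix with at most $\eta d$ rows and at most $\eta d$ columns has norm at most $\omega(\eta)\sqrt d$. Also, $\|X_{:,S}^\top X_{:,S}/d-I\|\le\omega(\eta)$ whenever $|S|\le2\eta d$.*

**Proposition 6 (Obstructions are spread out).** *Let $1<\alpha<\alpha_c(\beta)$ and $\zeta>0$. There is $\eta>0$ such that the following holds with probability at least $1-\zeta$ for large $d$. If $A\ge0$ is nonzero and $(A\circ X)X^\top+X(A\circ X)^\top$ is diagonal, then $\|A\|_1>\eta^2d\|A\|_F$.*

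**Proof of Theorem 1, part 1.** Adding samples only adds constraints, so assume $\alpha>1$. Fix $\zeta$ and take $\eta$ from Proposition 6. Apply Proposition 3 with $f\ge1$ and $\varepsilon=\eta^2$.

If no matrix in $\mathcal S$ has all margins positive, Gordan's theorem gives a nonzero $A\ge0$ with $\langle A,X\circ\Delta X\rangle=0$ for all $\Delta\in\mathcal S$. This is the diagonality condition of Proposition 6. But
$$
0=\langle A,X\circ JX\rangle\ge\|A\|_1-\eta^2d\|A\|_F .
$$
So the failure probability is at most $\zeta+o(1)$, and $\zeta$ is arbitrary. ∎

**Proof of Theorem 1, part 2, and Theorem 2.** Apply Proposition 3 to $f_\star$, and put $U=f_\star(\Gamma)$. For $\Delta\in\mathcal S$, let $r_i=|\Delta_i|$ and $\bar r=d^{-1}\sum_ir_i$. Since $\ell$ is Lipschitz,
$$
\mathcal L(J+\Delta)-\mathcal L(J)\ge\sum_{i,k}\big[\ell(U+X\circ\Delta X)-\ell(U)\big]_{ik}-C\varepsilon d^2 .
$$
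The first-order term of the sum is at least $-\lambda\varepsilon d^2\bar r$, by Lemma 4 and Proposition 3. The Taylor remainders are nonnegative.

By Lemma 5, at least $\delta_0d$ entries of $\Delta_iX$ have magnitude at least $cr_i$. Since $|U_i|\le C\sqrt d$, at most $\delta_0d/2$ entries of $U_i$ exceed a suitable constant in magnitude. Thus the remainders in row $i$ sum to at least $cd\,r_i^2/(1+r_i)$. Jensen's inequality gives
$$
\frac{\mathcal L(J+\Delta)-\mathcal L(J)}{d^2}\ge\frac{c\,\bar r^2}{1+\bar r}-C\varepsilon(1+\bar r),
$$
with $c,C$ independent of $\varepsilon$.

For small $\varepsilon$, the loss is therefore coercive. It is strictly convex because $X$ has rank $d$. Its minimizer satisfies $d^{-1}\sum_i|\widehat J_i-J_i|\le C\sqrt\varepsilon$. Consequently, w.h.p.,
$$
\|X\circ\widehat JX-U\|_1\le C\sqrt\varepsilon\,nd,\qquad|\langle\widehat J-J,J^\star\rangle|\le C\sqrt\varepsilon\,d .
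$$
Use the limits in Proposition 3 and $\|J^\star\|_F^2/d\to\beta^2$, then let $\varepsilon\to0$. ∎

## 5 Discussions

We determined the existence threshold and the first-order behavior of the MPLE for the SK model with $\beta<1/4$. This restriction comes from the covariance bound in Lemma A.1. We expect the same formulas for all $\beta<1$, but have not proved this. The critical case $\alpha=\alpha_c(\beta)$ is also open. It would be interesting to treat sparse interaction graphs, where local fields need not be Gaussian.

## A Concentration for Ising samples

Call $G$ *good* if $\|J^\star\|\le\beta+1/4$. The good set is convex. Since $2\beta<\beta+1/4$, it has probability $1-O(e^{-cd})$. Let $\Sigma$ be the covariance matrix of $\mu_{J^\star}$.

### A.1 A comparison with Gaussians

The first part of the next lemma follows [BB19], and the second follows [KM12, MS23].

**Lemma A.1.** *Let $\|J\|\le\beta+1/4$ and $h\in\mathbb R^d$. Let $x$ have law proportional to $e^{x^\top Jx/2+h^\top x}$, and let $\xi\sim N(0,I)$ be independent.*

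1. *$\mathrm{Cov}(x)\preceq CI$, and $x-\mathbb Ex$ is $C$-sub-Gaussian. If $h=0$, then also $\mathrm{Cov}(x)\succeq cI$.*
2. *For $\sigma\in(0,1]$, the law of $x+\sigma\xi$ is an $L_\sigma$-Lipschitz image of $N(0,I)$, with $L_\sigma=e^{C/\sigma^2}$.*

*Proof.* Choose $\beta+1/4<a<1/2$, and put $A=J+aI$ and $w=Ax+A^{1/2}\xi$. Given $w$, the spins are independent with means $\tanh(w_i+h_i)$. The potential of $w$ is $w^\top A^{-1}w/2-\sum_i\log\cosh(w_i+h_i)$, with Hessian at least $(1/(2a)-1)I$. The Brascamp–Lieb inequality and the law of total variance give the upper bound. Its uniformity in $h$ gives sub-Gaussianity. If $h=0$, then $\mathbb Ew_i^2\le C$, so $\mathrm{Cov}(x)\succeq\mathbb E\,\mathrm{diag}(\cosh^{-2}w_i)\succeq cI$.

Let $p_t$ be the density of $x+\sqrt t\,\xi$. Conditioning on this vector only changes $h$, so $\nabla^2\log p_t\preceq(-1/t+C/t^2)I$. The flow $\dot y=-\frac12\nabla\log p_t(y)$ transports these densities. Run backwards from $t$ to $\sigma^2$, it is Lipschitz with constant at most $\sigma t^{-1/2}e^{C/\sigma^2}$. Rescale its input by $\sqrt t$ and let $t\to\infty$, using Arzelà–Ascoli. ∎

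Let $Y=X+\sigma\Xi$, where $\Xi=(\xi_1,\dots,\xi_n)$ is a standard Gaussian matrix. Pisier's inequality [Pis86] states that
$$
\mathbb E\,\Theta(F(g)-\mathbb EF)\le\mathbb E\,\Theta\big(\tfrac\pi2\,dF(g)[g']\big)
$$
for convex $\Theta$, locally Lipschitz vector-valued $F$, and independent standard Gaussians $g,g'$. Enlarging a Gaussian covariance increases the mean of a convex function. So, given a good $G$, for any seminorm $N$ and $q\ge1$,
$$
\mathbb E\,N(F(Y)-\mathbb EF)^q\le(2L_\sigma)^q\,\mathbb E\,N(dF(Y)[\Xi'])^q,\tag{6}
$$
where $\Xi'$ is an independent copy of $\Xi$. The same holds for a single column. Taking $\sigma=1$ and using Jensen's inequality gives
$$
\|x_k^\top Bx_k-\operatorname{Tr}B\Sigma\|_{L^q}\le C_q\|B\|_F.\tag{7}
$$

The score of the samples in a unit direction $B$ of $G$ is, up to centering,
$$
H_B=\beta d^{-1/2}\sum_k\sum_{i<j}B_{ij}X_{ik}X_{jk}.
$$
For good $G$, (7) yields
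$$
\partial_B\mathbb E[F\mid G]=\mathbb E[\partial_BF\mid G]+\mathrm{Cov}(F,H_B\mid G),\qquad\mathrm{Var}(H_B\mid G)\le C.\tag{8}
$$

**Conventions for Appendices A–C.** Set $\sigma=(\log d)^{-1/3}$, so that $L_\sigma=d^{o(1)}$ and $\|Y-X\|=o(\sqrt d)$ outside an event of exponentially small probability. Write $F\prec a$ if $\|F\|_{L^q}=O(d^\epsilon a)$ for all fixed $q,\epsilon>0$. Here $a$ is always a power of $d$. This notation is stable under maxima of polynomially many variables with uniform bounds.

All functions whose moments we take are bounded, together with the derivatives we use, by $(d+|G|+\|\Xi\|_F)^{O(\log\log d)}$. Events of probability $O(e^{-cd})$ therefore contribute negligibly.

The law of $(G,X,Y)$ is invariant under permutations and sign changes of the samples. It is also invariant under permutations and sign changes of the spins, with $G$ transformed accordingly.

**Lemma A.2.** *If $F=F(G,Y)$ is scalar and $|\nabla F|\prec a$, then $F-\mathbb EF\prec a$.*

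*Proof.* By (6), $F-\mathbb E[F\mid G]\prec a$. By (8), the gradient of $\mathbb E[F\mid G]$ is $\prec a$. Apply Pisier's inequality in $G$. ∎

### A.2 Proof of Lemma 5

Condition on a good $G$. The two operator norm bounds follow from sub-Gaussianity and nets of unit vectors, sparse ones in part 2.

For unit $a$, we have $|Xa|^2-d=\sum_{k\ne l}a_ka_l\langle x_k,x_l\rangle$. By decoupling [Ver18], its moment generating function is at most that of $4\langle Xa,X'a\rangle$, where $X'$ is an independent copy. This is at most $e^{C\lambda^2d}$ for small $|\lambda|$. A net of $2\eta d$-sparse vectors completes part 2.

For the lower bound, put $\gamma=(\alpha-1)/4$ and fix $S$ with $|S|\ge n-\gamma d$. Choose disjoint $S_1,S_2\subset S$ of sizes $\lceil(1+\gamma)d\rceil$ and $\lceil\gamma d\rceil$.

The Marchenko–Pastur law holds for i.i.d. isotropic columns whose quadratic forms with bounded matrices have variance $o(d^2)$ [BZ08]. Apply it to $\Sigma^{-1/2}X_{:,S_1}$. The expected number of singular values of $X_{:,S_1}$ below $c\sqrt d$ is then $o(d)$. Changing a column changes this number by at most one. For any fixed $\eta>0$, it is therefore at most $\eta d$ except with exponentially small probability.

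Let $E$ be the corresponding left singular subspace. For small $\eta$, sub-Gaussian covariance estimation gives $|X_{:,S_2}^\top w|\ge c\sqrt d\,|w|$ on $E$, again with exponentially small failure probability. For $w=w_1+w_2\in E^\perp\oplus E$,
$$
|X_{:,S_1}^\top w|\ge c\sqrt d\,|w_1|,\qquad|X_{:,S_2}^\top w|\ge\sqrt d\,(c|w_2|-C|w_1|).
$$
This proves the bound for a fixed $S$. Take $\delta_0$ small enough for a union bound over $S$. ∎

### A.3 The least-squares fit

Let $P$ be the orthogonal projection onto $\{JY:J\in\mathcal S\}$.

**Lemma A.3.** *There is $J_0\in\mathcal S$ such that, in probability,*
$$
\|PY-J_0Y\|_F=o(d),\qquad\frac{\langle Y,PY\rangle}{nd}\to\rho,\qquad\frac{\langle J_0,J^\star\rangle}d\to\frac{\beta^2}{1+\beta^2}.
$$

*Proof.* Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$ and $W=YY^\top/d$. The spectrum of $W$ lies in a fixed compact subset of $(0,\infty)$ w.h.p.

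Let $A$ be a bounded matrix depending only on $G$, and put $Q=(XX^\top/d+zI)^{-1}$ with $z>0$. The Sherman–Morrison formula and (7) give
$$
\operatorname{tr}A-z\operatorname{tr}(AQ)=\frac{\alpha\operatorname{tr}(\Sigma AQ)}{1+\operatorname{tr}(\Sigma Q)}+o_{\mathbb P}(1).
$$
Let $z\downarrow0$ after $d\to\infty$. The choice $A=I$ gives $\operatorname{tr}(\Sigma W^{-1})\to1/(\alpha-1)$. Replacing $A$ by $\Sigma^{-1}A$ then gives
$$
\operatorname{tr}(AW^{-1})=\frac{\operatorname{tr}(A\Sigma^{-1})}{\alpha-1}+o_{\mathbb P}(1).
$$
For $\beta<1$, [BSXY24] proves $\|\Sigma-((1+\beta^2)I-J^\star)^{-1}\|\to0$ in probability. With $\theta=(\alpha-1)/(1+\beta^2)$, we obtain
$$
\theta\operatorname{tr}W^{-1}\to1,\qquad-\theta\operatorname{tr}(J^\star W^{-1})\to\beta^2/(1+\beta^2).
$$

The diagonal entries of a fixed polynomial in $W$ have a common mean and gradients $\prec d^{-1/2}$. Lemma A.2 and polynomial approximation show that the diagonal of $I-\theta W^{-1}$ tends to zero uniformly. Let $J_0$ be its off-diagonal part.

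The matrix $R=\theta W^{-1}Y$ satisfies $RY^\top=\theta dI$, so $PR=0$. Also $\|Y-R-J_0Y\|_F=o_{\mathbb P}(d)$, and $\langle Y,R\rangle/(nd)\to\theta/\alpha=1-\rho$. The claims follow. ∎

## B A central limit theorem

Fix the entry $e=(1,1)$. Call a $C^2$ function $F(G,Y)$ *flat* if:

- $X_eF$ is invariant under sign changes of the spins and permutations of samples $2,\dots,n$;
- $\mathbb EF^2=O(1)$, $|\nabla F|\prec1$ and $\|\nabla^2F\|\prec d^{-1/2}$.

Flat functions form a linear space, so the next lemma also gives joint Gaussian limits.

**Lemma B.1.** *If $F$ is flat, then every moment of $X_eF$ is bounded, and every subsequential limit of its law is Gaussian, possibly degenerate.*

*Proof.* Let $\nabla_k$ be the gradient in column $k\ge2$ of $Y$. By symmetry, $\mathbb E|\nabla_kF|^2\le\mathbb E|\nabla F|^2/(n-1)$. The gradient of $|\nabla_kF|$ is at most $\|\nabla^2F\|$. Lemma A.2 gives $|\nabla_kF|\prec d^{-1/2}$.

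**Step 1: Planting the first sample.** By sign symmetry, it suffices to study $F$ under $\mathbb P_1=\mathbb P(\cdot\mid x_1=\mathbf 1)$. Quantities invariant under sign changes, including the derivative norms above, have the same law under $\mathbb P_1$ and $\mathbb P$.

Let $\mathbb Q$ be the law in which $x_1=\mathbf 1$, the $G_{ij}$ are independent $N(\beta/\sqrt d,1)$, and everything else is drawn as before. Bayes' formula gives
$$
d\mathbb Q/d\mathbb P_1=\Lambda:=\mathcal Z(J^\star)/\mathbb E\mathcal Z(J^\star).
$$
For independent uniform sign vectors $x,x'$,
$$
\mathbb E\Lambda^2\le\mathbb E\,e^{\beta^2\langle x,x'\rangle^2/(2d)}\le(1-\beta^2)^{-1/2}.
$$
So the bounds $\prec$, tightness and exponentially small probabilities all transfer to $\mathbb Q$.

On the good set, $|\nabla\log\Lambda|\le C$ by Lemma A.1, and $\|\nabla^2\log\Lambda\|\le C/d$ by (7). The Paley–Zygmund inequality shows that $|\log\Lambda|\le C$ with probability at least $c$. Gaussian concentration for a Lipschitz extension then shows that $\log\Lambda$ is tight, and
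$$
\mathbb E_{\mathbb Q}[\Lambda^{-2};\text{good}]=\mathbb E[\Lambda^{-1};\text{good}]\le C.\tag{9}
$$

**Step 2: The other samples.** Work under $\mathbb Q$, conditionally on $\mathcal F_1=\sigma(G,\xi_1)$ with $G$ good. Let $\mathcal F_k$ also reveal $(x_l,\xi_l)$ for $2\le l\le k$. Let $H$ be a score $H_B$ with $|B|\le1$, with the first sample omitted.

For $\lambda\in\{-1,0,1\}$, let $M=\sum_{k\ge2}M_k$ be the martingale decomposition of the centered variable $F+\lambda H$. By (6) and (7), $M_k\prec d^{-1/2}$. Since $H$ is a sum over samples, the predictable variation $\mathcal V=\sum_k\mathbb E[M_k^2\mid\mathcal F_{k-1}]$ depends on the samples only through $Y$.

Let $\mathsf H_k$ be block row $k$ of the strictly lower block-triangular part of the Hessian of $F$ in columns $2,\dots,n$. In a direction $U$,
$$
d\mathcal V[U]=2\sum_k\mathrm{Cov}\big(M_k,\ \mathbb E[\partial_{U_{<k}}F\mid\mathcal F_k]\ \big|\ \mathcal F_{k-1}\big),
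$$
where $U_{<k}$ retains the columns before $k$. Cauchy–Schwarz and (6) in column $k$ give
$$
|\nabla\mathcal V|^2\le CL_\sigma^2\,\mathcal V\,\Big\|\sum_k\mathbb E[\mathsf H_k^\top\mathsf H_k\mid\mathcal F_{k-1}]\Big\|.
$$

The dual Doob inequality [Jun02] states that, for random positive semidefinite matrices $A_k$, any filtration and $1\le q<\infty$,
$$
\mathbb E\operatorname{Tr}\Big(\sum_k\mathbb E[A_k\mid\mathcal F_{k-1}]\Big)^q\le C_q\,\mathbb E\operatorname{Tr}\Big(\sum_kA_k\Big)^q.
$$
Block-triangular truncation costs $O(\log n)$ in operator norm, by dyadic decomposition. Hence $\|\sum_k\mathsf H_k^\top\mathsf H_k\|\prec1/d$. Taking $q$ large gives $|\nabla\mathcal V|\prec d^{-1/2}$, and (6) yields
$$
\mathcal V-\mathbb E[\mathcal V\mid\mathcal F_1]\prec d^{-1/2}.\tag{10}
$$

Conditionally, $\mathbb EM^3=\sum_k\mathbb EM_k^3+3\,\mathrm{Cov}(M,\mathcal V)\prec d^{-1/2}$. The third cumulant of $H$ is $O(d^{-1/2})$ by independence. Comparing the three values of $\lambda$ bounds the conditional joint cumulants:
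$$
\mathrm{cum}(F,F,H),\ \mathrm{cum}(F,H,H)\prec d^{-1/2}.\tag{11}
$$
These estimates involve only (7) and conditional moments of derivatives of $F$. They therefore hold for the supremum over $B$.

**Step 3: The couplings.** Put $\Psi=\mathbb E[F\mid\mathcal F_1]$ and $V=\mathrm{Var}(F\mid\mathcal F_1)$. Differentiate in a unit direction of the Gaussian vector $(G,\xi_1)$, with score $H$. With conditional moments on the right,
$$
\begin{aligned}
\partial\Psi&=\mathbb E\,\partial F+\mathrm{Cov}(F,H),\\
\partial^2\Psi&=\mathbb E\,\partial^2F+2\,\mathrm{Cov}(\partial F,H)+\mathrm{cum}(F,H,H),\\
\partial V&=2\,\mathrm{Cov}(F,\partial F)+\mathrm{cum}(F,F,H).
\end{aligned}
$$
By (6), the conditional standard deviation of $\partial F$ is $\prec d^{-1/2}$, uniformly in the direction. Together with (11), this gives
$$
|\nabla\Psi|\prec1,\qquad\|\nabla^2\Psi\|\prec d^{-1/2},\qquad|\nabla V|\prec d^{-1/2}.
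$$
In particular, $V-\mathbb E_{\mathbb Q}V\prec d^{-1/2}$.

We now follow [Cha09]. Let $W$ be a linear combination of $\Psi$ and $\log\Lambda$, viewed as a function of a standard Gaussian vector $g$. The variable
$$
\tau=\int_0^1\big\langle\nabla W(g),\ \mathbb E_{g'}\nabla W(ug+\sqrt{1-u^2}\,g')\big\rangle\,du
$$
satisfies $\mathbb E[(W-\mathbb EW)h(W)]=\mathbb E[\tau h'(W)]$ and $|\nabla\tau|\prec d^{-1/2}$. Hence $\tau-\mathrm{Var}\,W\prec d^{-1/2}$, and the central moments of $W$ asymptotically satisfy the Gaussian recursion.

**Step 4: Conclusion.** By (10) with $\lambda=0$, the predictable variation of $F-\Psi$ is asymptotically deterministic. The martingale central limit theorem [HH80], applied conditionally, shows that $F-\Psi$ is asymptotically Gaussian and independent of $(\Psi,\log\Lambda)$.

The same conclusions hold after normalization if $\mathrm{Var}_{\mathbb Q}F$ diverges, which would contradict tightness. So the mean and variance of $F$ under $\mathbb Q$ are bounded. The moment recursion and the Burkholder–Rosenthal inequality bound all its moments.

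Thus the subsequential limits of $(F,\log\Lambda)$ under $\mathbb Q$ are jointly Gaussian. Passing to $\mathbb P_1$ weights the law by $e^{-\log\Lambda}$, which is uniformly integrable by (9). An exponential tilt of a Gaussian vector is Gaussian, and (9) also transfers the moment bounds. ∎

## C Proof of Proposition 3

By scaling, assume $s=1$.

### C.1 The iteration

Define $\mathcal A:\mathcal S\to\mathbb R^{d\times n}$ by $\mathcal AS=SY/\sqrt d$, and let $K=\mathcal A\mathcal A^*$. Explicitly,
$$
KM=\operatorname{offdiag}(MY^\top+YM^\top)\,Y/(2d).
$$
By Lemma 5, outside an event of probability $O(e^{-cd})$, $K$ has rank $d(d-1)/2$ and its nonzero spectrum lies in a fixed interval $[a_0,a_1]\subset(0,\infty)$. Put
$$
\Pi=I-(I-K/a_1)^{\lceil\log\log d\rceil}=:K\,p(K),\qquad T=\Pi-\kappa I.
$$
Outside that event, $\|\Pi-P\|\to0$ and $\|T\|\le1$. By symmetry, $\mathbb ET_{ee}=\mathbb E\operatorname{Tr}T/(nd)\to0$.

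Let $\chi(y)=\sin(\pi y/2)$, and define
$$
\begin{gathered}
g_1=\frac{(\Pi-\rho I)Y}{\sqrt{\rho(1-\rho)}},\qquad c_t=\chi(Y)\circ\psi(\chi(Y)\circ g_t),\\
v_t=\frac m\rho Y+\frac{c_t}\kappa,\qquad g_{t+1}=\Pi v_t-mY-c_t .
\end{gathered}
$$
Equivalently,
$$
g_{t+1}=Tv_t+m(\kappa/\rho-1)Y=m\sqrt{\rho^{-1}-1}\;g_1+Tc_t/\kappa.\tag{12}
$$
Also, $g_1$ is $Tv_0$ plus a multiple of $Y$, where $v_0$ is a multiple of $Y$. All these matrices transform like $Y$ under permutations and sign changes. The number of iterations is fixed as $d\to\infty$.

### C.2 Derivative bounds

Primes on matrices and operators denote derivatives in a direction of $Y$ with unit Frobenius norm. All bounds hold for the supremum over directions. The formula for $K$ and the product rule give, uniformly in $M$,
$$
\|T'M\|_F/\|M\|\prec d^{-1/2},\qquad\|T''M\|_F/\|M\|\prec d^{-1}.\tag{13}
$$
Here we use that $K$ has norm at most $2\|Y\|^2/d$ for both matrix norms, and that the degree of $\Pi$ costs a factor $C^{\log\log d}$. The same bounds hold for $p(K)$.

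We claim that
$$
\|g_t'\|_F\prec1,\qquad\max_{i,k}|(g_t)_{ik}|\prec1,\qquad\|v_t'\|_F\prec1,\qquad\|v_t\|\prec\sqrt d.\tag{14}
$$
We prove these in order, by induction on $t$.

- The first follows from (12), (13) and the bounds on $v_{t-1}$.
- The second follows from Lemma A.2, since the entries have mean zero.
- The third is the chain rule.
- For the fourth, $\mathbb E[v_t\mid G]=0$ by symmetry. Apply (6) with the operator norm. Given $Y$, the Gaussian matrix $dv_t[\Xi']$ has covariance at most $\|dv_t\|^2I$, so its norm has moments of order at most $\|dv_t\|\sqrt d$.

Let $D_t$ be the diagonal operator on $\mathbb R^{d\times n}$ with entries $\kappa^{-1}\chi(Y)^2\circ\psi'(\chi(Y)\circ g_t)$, except that its entry at $e$ is set to zero. Then $\|D_t\|\le C$, and the diagonal of $D_t'$ has Euclidean norm $\prec1$. For $u\le t$, put
$$
R_{t,u}=TD_tT\cdots D_{u+1}T,\qquad r_{t,u}=\mathbb E(R_{t,u})_{ee}.
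$$
Thus $R_{t,t}=T$, $r_{t,t}\to0$ and $r_{t,u}=O(1)$.

**Lemma C.1.** *All off-diagonal entries of $R_{t,u}$ are $\prec d^{-1/2}$, and $(R_{t,u})_{ee}-r_{t,u}\prec d^{-1/2}$.*

*Proof.* Consider an entry $(a,b)$ with $a\ne b$ or $a=b=e$. In the first case its mean is zero, because some sign change negates it. By Lemma A.2, it suffices to show that its gradient is $\prec d^{-1/2}$.

Induct on $t-u$. Differentiating a factor $T$ contributes $\prec d^{-1/2}$, by (13). Differentiating $D_j$ contributes
$$
\sum_{h\ne e}(R_{t,j})_{ah}\,(D_j')_{hh}\,(R_{j-1,u})_{hb}.
$$
For each $h$, at least one of the two outer factors is an off-diagonal entry, hence $\prec d^{-1/2}$. Rows and columns of these operators have norm $\prec1$. Cauchy–Schwarz finishes the proof. ∎

**Lemma C.2.** *The functions $N_t=(g_{t+1})_e-\sum_{u=1}^tr_{t,u}(v_u)_e$, $t\ge0$, are flat.*

*Proof.* The symmetries are clear, and (14) bounds the gradient. Induction gives $\mathbb E\|g_t\|_F^2=O(nd)$, so the second moment is bounded by exchangeability.

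Let $\delta_e$ be the matrix with a single one at $e$. Differentiating twice gives
$$
g_{u+1}''=Tv_u''+E_u,\qquad v_u''=(v_u'')_e\,\delta_e+D_ug_u''+Q_u,\qquad v_0''=0.
$$
Here $E_u=2T'v_u'+T''v_u$ satisfies $\|E_u\|_F\prec d^{-1/2}$. The matrix $Q_u$ vanishes at $e$, and its other entries are quadratic in the corresponding entries of $Y'$ and $g_u'$. So $\|Q_u\|_1\prec1$. The chain rule and induction also give $\|v_u''\|_F\prec1$. Unrolling the recursion,
$$
N_t''-\sum_{u=1}^t\big[(R_{t,u})_{ee}-r_{t,u}\big](v_u'')_e-\sum_{u=1}^t(R_{t,u}Q_u)_e\prec d^{-1/2}.
$$
Both sums are $\prec d^{-1/2}$ by Lemma C.1. ∎

### C.3 The limiting law

Pass to a subsequence along which the $r_{t,u}$ converge and the variables $X_eN_t$ and $X_e(g_t)_e$ converge jointly in law. Call the limits $\nu_t$ and $\gamma_t$. By Lemma B.1, the $\nu_t$ are jointly Gaussian. That lemma and induction bound all moments, so moments converge too. Write $(A,B)=\lim\mathbb E\langle A,B\rangle/(nd)=\lim\mathbb EA_eB_e$.

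We show by induction that $\gamma_{t+1}-\nu_t$ is constant and $\gamma_{t+1}\sim N(0,1)$. For $t=0$ this follows from Lemma A.3. In general, $r_{t,t}\to0$ gives
$$
\gamma_{t+1}=\nu_t+\text{const}+\mathcal R,\qquad\mathcal R=\kappa^{-1}\sum_{1\le u<t}r_{t,u}\,\psi(\gamma_u).
$$
Since $\mathbb E\psi(Z)=\mathbb EZ\psi(Z)=0$, each $\psi(\gamma_u)$ with $u\le t$ is orthogonal to constants and to all the $\nu_j$. In particular, $(c_u,Y)=(c_u,g_j)=0$ for $u,j\le t$.

For $u<t$, self-adjointness of $T$ and (12) now give
$$
\mathbb E\gamma_{t+1}\psi(\gamma_u)=\kappa^{-1}(Tc_t,c_u)=\kappa^{-1}(c_t,Tc_u)=(c_t,g_{u+1})=0.
$$
Thus $\mathcal R$ is orthogonal to each of its own terms, so $\mathcal R=0$. Hence $\gamma_{t+1}$ is jointly Gaussian with the earlier variables, and $(Tc_t,c_u)=0$ for all $u\le t$.

Up to negligible errors, $TY$ and $Tg_1$ are linear combinations of $Y$ and $g_1$. So $(Tc_t,Y)=(Tc_t,g_1)=0$, and $\mathbb E\gamma_{t+1}=0$. Moreover, $T^2=(1-2\kappa)T+\kappa(1-\kappa)I+o(1)$, which gives
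$$
(Tc_t,Tc_u)=\kappa(1-\kappa)\,\mathbb E\psi(\gamma_t)\psi(\gamma_u),\qquad u\le t.\tag{15}
$$
By (12) and (5), $\mathbb E\gamma_{t+1}^2=1$. This completes the induction.

For jointly Gaussian standard variables, the Hermite expansion and $1-r^j\le j(1-r)$ give
$$
\mathbb E(\psi(\gamma)-\psi(\tilde\gamma))^2\le\mathbb E\psi'^2\cdot\mathbb E(\gamma-\tilde\gamma)^2.
$$
The second condition in (5) says that $\varrho:=(\kappa^{-1}-1)\mathbb E\psi'^2<1$. Thus (15) implies, along every subsequence considered,
$$
\mathbb E(\gamma_{t+1}-\gamma_t)^2\le4\varrho^{\,t-1}.\tag{16}
$$

### C.4 Final steps

For a large fixed $t$, set
$$
J=d^{-1/2}\mathcal A^*p(K)v_t,\qquad\Gamma=\chi(Y)\circ g_t,\qquad B=(I-\Pi)v_t.
$$
Then
$$
JY=mY+c_t+g_{t+1},\qquad B=(\rho^{-1}-1)mY+(\kappa^{-1}-1)c_t-g_{t+1}.
$$

The $\ell_2$ and $\ell_4$ norms of the rows of $g_t$, $g_{t+1}-g_t$ and $\mathcal A^*B$ have gradients $\prec1$. By Lemma A.2 and exchangeability, each is within $d^{0.1}$ of its mean, simultaneously for all rows w.h.p. Also $\mathbb E\|\mathcal A^*B\|_F^2=o(d^2)$, since $\mathcal A^*(I-P)=0$. Therefore, uniformly in $i$,
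$$
\begin{gathered}
|(g_t)_i|\le2\sqrt n,\qquad\|(g_t)_i\|_4=O(d^{1/4}),\\
|(g_{t+1}-g_t)_i|\le(2\varrho^{(t-1)/2}+o(1))\sqrt n,\qquad|(\mathcal A^*B)_i|=o(\sqrt d).
\end{gathered}
$$

Each row of $\chi(Y)-X$ has $\ell_4$ norm $o(d^{1/4})$. Moreover, $|J_i|=O(1)$ by Lemma 5. By Hölder's inequality, replacing $Y$ and $\chi(Y)$ by $X$ in the formulas for $JY$ and $B$ costs $o(\sqrt d)$ per row. For large $t$, this proves part 1 and the analogous bound for $X\circ B-f^\sharp(\Gamma)$. Part 2 follows, after increasing $t$, from
$$
|\langle B,\Delta X\rangle|\le\sqrt d\,|\langle\mathcal A^*B,\Delta\rangle|+\sigma|\langle B,\Delta\Xi\rangle|=o(d)\sum_i|\Delta_i|.
$$

Empirical averages of Lipschitz functions of $\Gamma$ concentrate by Lemma A.2. With the second moment bound, this gives convergence in $W_1$.

Finally, $\langle J,J^\star\rangle/d=\langle v_t,w\rangle/d^2$, where $w=p(K)(J^\star Y)$. We have $\mathbb E\|w\|_F^2=O(d^2)$, because $J^\star Y$ lies in the range of $K$, where $p(K)$ is bounded by $1/a_0$. By (13), $w_e$ is flat. So $X_ew_e$ is jointly Gaussian with $\gamma_t$ in the limit, and $(c_t,w)=0$. Lemma A.2 upgrades this to $\langle c_t,w\rangle/d^2\to0$ in probability. By Lemma A.3, the term $mY/\rho$ of $v_t$ contributes $m\beta^2/[\rho(1+\beta^2)]$. ∎

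## D Proof of Lemma 4

Define $b>0$ by $\Phi(-b)=\kappa$. By (3), the numbers $\alpha_c(\beta)-\alpha$, $D(b)$ and
$$
\mathcal D=(\rho-\kappa)\phi(b)-\kappa(1-\kappa)b
$$
have the same sign. The quadratic inequality in (4) is equivalent to
$$
\mathcal Q(f):=s^2+(1-\kappa/\rho)m^2-(1-\kappa)\mathbb Ef^2\ge0.
$$

**Below the threshold.** For $f(z)=(z+b)_+$, we have $s=1-\kappa$, $m=bs+\phi(b)$ and $\mathbb Ef^2=s+bm$. Hence $\mathcal Q(f)=m\mathcal D/\rho>0$.

Replace $b$ by a slightly larger $b'$. Then $\mathcal Q$ remains positive, and $s=\mathbb Ef'^2=\Phi(b')>1-\kappa$. So the inequality in (5) holds. Both strict inequalities survive replacing the positive part by a close softplus approximation.

Since $\rho<1$, we have $\mathcal Q(f+h)\to-\infty$ as the constant $h$ grows. Choose $h>0$ with $\mathcal Q(f+h)=0$. Then $(f+h)/h\ge1$ is admissible.

**Above the threshold.** Let $w(z)=(-z-b)_+$. Its mean is $m_w=\phi(b)-b\kappa>0$, and $\mathbb EZw=-\kappa$, $\mathbb Ew^2=\kappa-bm_w$. For $f\in\mathcal C$, Cauchy–Schwarz gives $\mathbb Ewf\le s(\sqrt H-\kappa)$, where
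$$
H=\frac{\rho\,m_w^2}{1-\rho}+\frac{\kappa(\kappa-bm_w-m_w^2-\kappa^2)}{1-\kappa}=\kappa^2+\frac{m_w\mathcal D}{(1-\rho)(1-\kappa)}<\kappa^2.
$$
On $\mathcal C$ we have $s\ge c\|f\|_{L^2}$, so $\mathbb Ewf\le-c\|f\|_{L^2}$. This remains true, with a smaller $c$, after truncating $w$ at a large constant. Therefore $\mathbb E\ell(f)\ge2\,\mathbb E(-f)_+\ge c\|f\|_{L^2}$ on $\mathcal C$.

The objective is continuous, strictly convex and coercive, so it has a unique minimizer $f_\star$. This minimizer is nonzero, because $\ell'(0)<0$ and $\mathcal C$ contains functions with positive mean. It lies on the boundary of $\mathcal C$, because $\ell'$ never vanishes. Hence $s>0$ and the equality in (5) holds.

The Lagrange condition is $-\ell'(f_\star)=\lambda f_\star^\sharp$ with $\lambda>0$. Rearranged, it reads
$$
f_\star(z)+\lambda_1\ell'(f_\star(z))=a+\frac{sz}{1-\kappa}
$$
for constants $\lambda_1>0$ and $a$. So $f_\star$ is smooth, $f_\star''$ is bounded, and $0<f_\star'<s/(1-\kappa)$. Since $\mathbb Ef_\star'=s$, the inequality in (5) follows. ∎

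## E Proof of Proposition 6

In this appendix the smoothing parameter $\sigma$ is a small constant.

### E.1 A single spin

**Lemma E.1.** *Let $1<\alpha<\alpha_c(\beta)$. There are $c_0,\eta_0>0$ such that w.h.p.*
$$
|X_{I^c,:}(a\circ X_i)|\ge c_0\sqrt d\,|a|\qquad\text{for all }|I|\le\eta_0d,\ i\in I,\ a\in\mathbb R_+^n.
$$

*Proof.* We may take $|I|=\lfloor\eta_0d\rfloor$. Let $F_{i,I}$ be the minimum of the left side over unit $a\ge0$. Its law does not depend on $(i,I)$. We first show that $\mathbb P(F_{i,I}\ge c_1\sqrt d)\ge1/2$, with $c_1$ independent of small $\eta_0$.

Keeping the $\lfloor\eta d\rfloor$ largest entries of a vector $a$ gives $a'$ with
$$
|a-a'|\le\|a\|_1/\sqrt{\eta d}.\tag{17}
$$
By (17) and Lemma 5, there is $c_2>0$ such that the left side is at least $\sqrt d/2$ for all unit $a$ with $\|a\|_1\le c_2\sqrt d$, provided $\eta_0$ is small.

For the other $a$, take $J$ from Proposition 3 with $f\ge1$. Its rows have norm at most a constant $R$ independent of $\varepsilon\le1$. Choose $I\ni i$ at random. With probability at least $3/4$, the part of $J_i$ in $I$ has norm at most $2R\sqrt{\eta_0}$. Testing against the rest of $J_i$ gives
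$$
R\,|X_{I^c,:}(a\circ X_i)|\ge\|a\|_1-\varepsilon\sqrt d-CR\sqrt{\eta_0d}\ge c_2\sqrt d/2
$$
for small $\varepsilon$ and $\eta_0$. This proves the first claim.

Given a good $G$, the columns of $X_{[d]\setminus\{i\},:}\operatorname{diag}(X_i)$ are i.i.d. Ising vectors with an external field. Add $\sigma\Xi$ to this matrix, and let $F^\sigma$ be the resulting minimum. It is a 1-Lipschitz function of the smoothed matrix, so it is conditionally sub-Gaussian by Lemma A.1. By (8), its conditional mean is $O(L_\sigma)$-Lipschitz on the convex good set. Thus deviations of order $\sqrt d$ from its median have exponentially small probability.

Since $|F^\sigma-F_{i,I}|\le\sigma\|\Xi\|$, a small $\sigma$ gives $\mathbb P(F_{i,I}<c_1\sqrt d/2)=O(e^{-c_3d})$, with $c_3$ independent of $\eta_0$. Decrease $\eta_0$ and take a union bound. ∎

### E.2 A chaos bound for sparse matrices

Let $\mathcal B_\delta$ consist of the $d\times n$ matrices with $\|B\|_F\le1$ and at most $\delta d$ nonzero entries in every row and every column.

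**Lemma E.2.** $\displaystyle\lim_{\delta\to0}\limsup_{d\to\infty}\ d^{-1}\,\mathbb E\sup_{B\in\mathcal B_\delta}|\operatorname{Tr}(BX^\top BX^\top)|=0.$

*Proof.* Condition on a good $G$. Replacing $X$ by $Y=X+\sigma\Xi$ costs $C\sigma d$ in expectation. Put $\mathcal T(B)=\operatorname{Tr}(BY^\top BY^\top)$.

**A comparison.** Let $(A_u)_{u\in\mathcal U}$ be self-adjoint operators with $0\in\mathcal U$, $A_0=0$ and $\|(A_u-A_{u'})M\|_F\le\lambda\|M\|\,|u-u'|$. By (6) and the Sudakov–Fernique inequality,
$$
\mathbb E\sup_u\big|\langle Y,A_uY\rangle-\mathbb E\langle Y,A_uY\rangle\big|\le CL_\sigma\lambda\sqrt d\ \mathrm w(\mathcal U),\tag{18}
$$
where $\mathrm w$ is the Gaussian width.

Sparsity gives $\mathrm w(\mathcal B_\delta)\le C\omega(\delta)d$. For $B\in\mathcal B_\delta$, both $BB^\top$ and $B^\top B$ lie in the convex hull of zero and the matrices $yy^\top$ with $y$ a $\delta d$-sparse unit vector. So the set of pairs $(BB^\top,B^\top B)$ has width at most $C\omega(\delta)\sqrt d$.

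**Small singular values.** Write $B=\sum_as_au_av_a^\top$. Let $\theta=R/\sqrt d$, and let $\tilde B$ have singular values $s_a\wedge\theta$. The map $B\mapsto\tilde B$ is a projection onto a convex set, hence 1-Lipschitz.

Apply (18) to $A_BM=\tilde BM^\top\tilde B$, with $\lambda=2\theta$. The mean is $\sum_k\tilde B_{:,k}^\top(\Sigma+\sigma^2I)\tilde B_{:,k}\le C$. Therefore
$$
\mathbb E\sup_B|\mathcal T(\tilde B)|\le C+CL_\sigma R\,\omega(\delta)d.\tag{19}
$$

**Large singular values.** With $y_{ab}=u_a^\top Yv_b$, we have $\mathcal T(B)=\sum_{a,b}s_as_by_{ab}y_{ba}$. Hence
$$
|\mathcal T(B)-\mathcal T(\tilde B)|\le\sum_{s_a\vee s_b>\theta}s_as_b\,y_{ab}^2.
$$
Fix $r\in(0,1)$. Pairs with $s_a\wedge s_b\le r(s_a\vee s_b)$ satisfy $s_as_b\le r(s_a^2+s_b^2)$, and contribute at most $2r\|Y\|^2$.

For the other pairs, choose a Lipschitz $h:\mathbb R\to[0,1]$ equal to one on $[r^2,2]$ and zero outside $[r^2/2,4]$. Put $h_t(x)=h(x/t)$ for $t\in\{2^j\theta^2:j\ge0\}$. Each remaining pair satisfies $s_as_b\le2\sum_tt\,h_t(s_a^2)h_t(s_b^2)$. Their contribution is thus at most $2\langle Y,A_{(U,V)}Y\rangle$, where
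$$
U=BB^\top,\qquad V=B^\top B,\qquad A_{(U,V)}M=\sum_tt\,h_t(U)\,M\,h_t(V),
$$
and $h_t$ acts on eigenvalues.

We have $\operatorname{Tr}h_t(V)\le2/(r\theta)^2$ and $\sum_tt\,h_t(x)\le4x/r^2$. Hence
$$
\mathbb E\langle Y,A_{(U,V)}Y\rangle\le C\sum_tt\operatorname{Tr}h_t(U)\operatorname{Tr}h_t(V)\le\frac{Cd}{r^4R^2}.
$$

It remains to check the hypothesis of (18). Each $x$ lies in the support of at most $C_r$ functions $h_t$. This has two consequences.

- For any matrices $M_t$, $\|\sum_tM_th_t(V)\|_F^2\le C_r\sum_t\|M_t\|_F^2$.
- The map $x\mapsto(t\,h_t(x))_t$ is $C_r$-Lipschitz into $\ell_2$. Expanding in eigenbases of $U$ and $U'$ gives $\sum_tt^2\|h_t(U)-h_t(U')\|_F^2\le C_r^2\|U-U'\|_F^2$.

Apply the first bound to $M_t=t(h_t(U)-h_t(U'))M$, and argue symmetrically for $V$. Then (18) holds with $\lambda$ depending only on $r$.

Combining these estimates with (19), the limit superior in the lemma is at most
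$$
C\sigma+Cr+\frac C{r^4R^2}+C_rL_\sigma(1+R)\,\omega(\delta).
$$
Choose $\sigma$, $r$, $R$ and $\delta$ in this order. ∎

### E.3 Final steps

Suppose that $A\ge0$, $\|A\|_F=1$, $\|A\|_1\le\eta^2d$, and that $B=A\circ X$ makes $BX^\top+XB^\top$ diagonal. Write $\omega=\omega(\eta)$, and work on the events of Lemmas 5 and E.1. We reduce $B$ to a member of $\mathcal B_\omega$.

**Rows.** The set $I=\{i:\|A_i\|_1>\eta\}$ has size at most $\eta d$. Form $B'$ by zeroing the rows in $I$ and keeping the $\lfloor\eta d\rfloor$ largest entries of every other row. By (17), $\|(B-B')_{I^c,:}\|_F\le\eta$.

The $(I^c,I)$ block of $BX^\top+XB^\top$ vanishes. Lemma E.1 and Lemma 5, applied row by row, give
$$
c_0\sqrt d\,\|B_{I,:}\|_F\le\|X_{I^c,:}B_{I,:}^\top\|_F=\|B_{I^c,:}X_{I,:}^\top\|_F\le C\omega\sqrt d.
$$
Thus $\|B-B'\|_F\le C\omega$. The diagonal entries of $B'X^\top$ are at most $\eta$, so
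$$
\|B'X^\top+XB'^\top\|_F\le C\omega\sqrt d.\tag{20}
$$

**Columns.** The set $S=\{k:\|B'_{:,k}\|_1>\eta\}$ also has size at most $\eta d$. The rows of $B'$ are sparse, so Lemma 5 gives $\|B'X^\top X_{:,S}/d-B'_{:,S}\|_F\le\omega$. Multiply the matrix in (20) by $X_{:,S}^\top$ on the left and $X_{:,S}/d$ on the right. This yields
$$
\|X_{:,S}^\top B'_{:,S}+B'^\top_{:,S}X_{:,S}\|_F\le C\omega\sqrt d.
$$
Because $A\ge0$, the diagonal entries of this matrix are $2\|B'_{:,k}\|_1$. Adding the columns outside $S$, we obtain $\sum_k\|B'_{:,k}\|_1^2\le C\omega^2d$.

Form $B''$ by keeping the $\lfloor\omega d\rfloor$ largest entries of each column of $B'$. Then $B''\in\mathcal B_\omega$, and $\|B'-B''\|_F^2\le C\omega$ by (17).

**Conclusion.** Lemma 5 gives $\|B''X^\top\|_F^2\ge(1-C\sqrt\omega)d$. On the other hand, (20) gives
$$
2\|B''X^\top\|_F^2+2\operatorname{Tr}(B''X^\top B''X^\top)=\|B''X^\top+XB''^\top\|_F^2\le C\omega d.
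$$
For small $\eta$, the trace is therefore at most $-d/2$. By Lemma E.2 and Markov's inequality, the probability that some member of $\mathcal B_\omega$ has this property is below $\zeta/2$ for small $\eta$ and large $d$. ∎
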